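# A sharp limit on the frequency of global oscillations in mean-field networks of fluctuation-driven inhibitory neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse network of inhibitory integrate-and-fire neurons can oscillate much faster than its neurons fire. We ask how much faster. We use the mean-field description of Brunel and Hakim, with Gaussian external noise and Poisson recurrent input, but we keep the inhibitory postsynaptic potentials (IPSPs) discrete. We assume that the mean input lies above the reset and is bounded away from the threshold, and that the firing rate, the recurrent noise and the depth of the reset are bounded in natural units. We prove that, in the limit of small IPSPs and of a large number $C$ of connections per neuron, the frequency of a periodic oscillation is at most $(1+o(1))\,C\bar\nu/\pi$, where $\bar\nu$ is the mean firing rate. Each neuron must therefore receive on average at least $\pi$ inhibitory spikes per cycle. The bound is not restricted to small amplitudes, and it holds for every distribution of synaptic times. The constant $\pi$ is sharp, and is approached at very low rates. We also find the exact short-delay limit of the eigenvalue equation. It differs from the Fokker-Planck one, even for vanishing IPSPs, when recurrent and external noise are comparable.

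## 1 Introduction

During hippocampal ripples the field potential oscillates near 200 Hz, while many cells fire on only a fraction of the cycles (Buzsáki et al 1992, Csicsvari et al 1998). Brunel and Hakim (1999), hereafter BH, showed that delayed inhibition in a sparse network of noisy integrate-and-fire neurons produces such a rhythm. Its period is set by the synaptic time $\delta$. Later work determined how it depends on synaptic kinetics (Brunel and Wang 2003, Brunel and Hakim 2008).

In this theory the frequency grows without bound as $\delta$ decreases. BH remark that consistency of their expansion requires $\delta/\tau\gg1/C$, where $\tau$ is the membrane time constant. This suggests a question. Given the connectivity $C$ and the mean rate $\bar\nu$, what is the highest frequency that the network can sustain? Equivalently, how small can the number

$$m=C\bar\nu T$$

of inhibitory spikes received by a neuron in one period $T$ be?

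The diffusion approximation is not suited to this question, since $m$ turns out to be of order one. The rigorous results on the Fokker-Planck equation concern a stability criterion (Cáceres et al 2025), long delays (Rieutord and Salort 2026) and global relaxation without delay (Bhattacharya 2026), among other topics. They do not involve the number of input spikes.

Discrete inputs have been studied for single neurons (Richardson and Swarbrick 2010, Olmi et al 2017, Richardson 2024). There the linear response to modulated inhibition was found to decay as the inverse of the frequency. Goldobin et al (2025) showed that discreteness changes the bifurcation diagram of quadratic integrate-and-fire networks. The closest question to ours is that of the smallest connectivity which synchronizes neurons behaving as oscillators. It was studied by simulation (Wang and Buzsáki 1996) and by an approximate weak-coupling theory (Golomb and Hansel 2000), and the answer depends on the parameters of the neurons. We know of no earlier parameter-free bound for the regime of BH.

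We show that in this regime, as specified by conditions (3) and (4) below, the answer for small IPSPs and large $C$ is $m=\pi$. Section 2 gives the model and the two main theorems. Section 3 starts from a simple argument for the constant. It then derives a nonlinear equation for the firing rate and reduces the bound to two inequalities on the circle. Section 4 treats inhomogeneous networks and the instability line. The longer estimates are in the appendices.

## 2 Description of the network and results

Each neuron receives $C$ inhibitory connections of amplitude $J>0$, and an external input with mean $\mu_{ext}$ and noise $\sigma_{ext}>0$. Its potential obeys

$$\tau\,dV=(\mu_{ext}-V)\,dt+\sigma_{ext}\sqrt\tau\,dW-\tau J\,d\Pi,\qquad r(t)=C\int\nu(t-\delta)\Pr(d\delta).\tag{1}$$

Here $W$ is a Brownian motion and $\Pi$ is an independent Poisson process of rate $r(t)$. The distribution $\Pr$ of synaptic times is any probability law on $[0,\infty)$. At the threshold $\theta$ the neuron fires and is reset to $V_r$, and $\nu(t)$ is its firing rate. The Poisson closure is the one BH make before passing to a diffusion. We take it as the model and do not derive it from a finite network.

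Consider a state of period $T$. Bars denote time averages, and $\mu_0=\mu_{ext}-CJ\bar\nu\tau$ is the mean input. In calculations we set $\tau=\sigma_{ext}=1$ and use $y=V-\mu_0$, so that threshold and reset become $y_\theta$ and $y_r$. Write $S_xp(y)=p(y+x)$, and let $\Delta_x$ be the unit mass at $x$. The density of $y$ satisfies

$$\mathcal Dp:=\partial_tp-\tfrac12p_{yy}-\partial_y[(y-J\bar r)p]-r(t)(S_J-1)p=\nu(t)(\Delta_{y_r}-\Delta_{y_\theta}).\tag{2}$$

A *periodic state* is a $T$-periodic solution of (2) in distributions, with $r$ given by (1). We require that $p(\cdot,t)$ be a probability density vanishing above $y_\theta$, and that $\nu\ge0$ be continuous. The state is an *oscillation* if $\nu$ is not constant.

The regime of interest is described by a constant $K\ge1$:

$$\theta-\mu_0\ge\sigma_{ext}/K,\qquad 0\le\mu_0-V_r\le K\sigma_{ext},\tag{3}$$

$$\nu(t)\tau\le K,\qquad CJ^2\nu(t)\tau\le K\sigma_{ext}^2\quad\text{for all }t.\tag{4}$$

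Condition (3) says that firing is driven by fluctuations. Condition (4) bounds the rate and the ratio of recurrent to external variance. The rate may be arbitrarily low, and $T/\tau$ is unrestricted.

**Theorem 1.** *For every $K\ge1$ and $\epsilon>0$ there is $c>0$ with the following property. If $J\le c\,\sigma_{ext}$ and $C\ge1/c$, then for any distribution of synaptic times, every oscillation satisfying (3) and (4) has*

$$C\bar\nu T\ge\pi-\epsilon .$$

**Theorem 2.** *There is a sequence of networks, each with a single synaptic time $\delta$, and of oscillations satisfying (3) and (4) with $K=1$, such that $J/\sigma_{ext}\to0$, $C\to\infty$ and $C\bar\nu T\to\pi$. Along it, $\bar\nu\tau\to0$, $T/\delta\to4$ and $T/\tau\to\infty$.*

Theorem 1 covers stable and unstable oscillations alike. Its proof uses compactness and gives no value for $c$. Theorem 2 makes no assertion about stability.

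## 3 An analysis of the periodic states

We first give a heuristic estimate. Let $k(a)$ be the fraction by which one extra IPSP lowers the firing probability a time $a$ later. Even a very small IPSP removes the neuron from the threshold, so $k(0)=1$. If $k$ then decreases to zero, its Fourier transform satisfies $|\hat k(\omega)|\le2/\omega$. A small oscillation can sustain itself only if $C\bar\nu|\hat k(\omega)|\ge1$. Hence $\omega\le2C\bar\nu$, that is, $m\ge\pi$.

This argument has two gaps. Recovery need not be monotone, because postponed spikes can produce a rebound. Moreover, a linear estimate says nothing about oscillations far from onset. The rest of this section closes both gaps.

### 3.1 The distribution of potentials away from threshold

It is convenient to allow in (2) any prescribed periodic Lipschitz input $r\ge0$. We put

$$h=r-\bar r,\qquad m=\bar rT,\qquad\ell=1/(2K).$$

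We write $\|\cdot\|$ for the supremum norm and $\operatorname{osc}=\max-\min$. The integral of $h$ over any interval is at most $m$ in absolute value.

A sequence of periodic solutions of (2) is called *admissible* if

$$y_\theta\ge2\ell,\quad -K\le y_r\le0,\quad\nu\le K,\quad rJ^2\le K,\quad m\le K,\quad J\to0,\quad\bar\nu T\to0.\tag{5}$$

In a network $\bar\nu T=m/C$. So if Theorem 1 failed, there would be, after increasing $K$, an admissible sequence of oscillations with $m\le\pi-\epsilon$.

We omit the index of the sequence. Estimates are meant for all large indices, and $K'$ denotes constants independent of the index.

Parabolic regularity (Lieberman 1996) shows that $p$ is a classical solution on $[\ell,y_\theta]$, with $\nu=-\frac12p_y(y_\theta^-,t)$. On $(y_\theta-J,y_\theta)$ the term $S_Jp$ vanishes, so $e^{\int r}p$ is smooth up to the threshold. Thus $\nu$ is $C^1$ as soon as $r$ is continuous. In particular, the input $r$ in (1) is Lipschitz.

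**Lemma 1.** *Along an admissible sequence, $p$ and $\dot p$ are continuous, and for all $t$:*

1. *$p(\ell,t)\ge1/K'$, and $|p_y|\le K'$ on $[\ell,3\ell/2]$;*
2. *$|\dot p(\ell,t)|\le K'(J\|h\|+\operatorname{osc}\nu)$;*
3. *$p(\cdot,t)$ is nonincreasing on $[\ell,\infty)$.*

*If $y_\theta$ is bounded, then also $\bar\nu\ge1/K'$.*

The proof is in Appendix A.

### 3.2 An equation for the firing rate

Let $\psi(t)$ be smooth and $T$-periodic. For a neuron at $y$ at time $t$, let $\Psi(y,t)$ be the expected value of $\psi$ at its next spike, counted as zero if the potential first falls to $\ell$ or below. Then $\Psi(y_\theta,t)=\psi(t)$ and $\Psi=0$ for $y\le\ell$. On $[\ell,y_\theta]$, $\Psi$ is a classical solution of

$$\mathcal L\Psi:=\partial_t\Psi+\tfrac12\Psi_{yy}+(J\bar r-y)\Psi_y+r(S_{-J}-1)\Psi=0 .$$

Brackets $\langle\cdot,\cdot\rangle$ denote pairing over $y>\ell$ and one period. If $w$ is continuous, periodic, and zero for $y\ge y_\theta$, integration by parts gives

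$$-\langle\mathcal Dw,\Psi\rangle=\frac12\int_0^Tw(\ell,t)\,\Psi_y(\ell^+,t)\,dt.\tag{6}$$

For $w=p$ the left side is $\int\psi\nu$. When $\psi\ge0$ we have $\Psi_y(\ell^+,t)\ge0$. Therefore, for $\psi\ge0$ and constants $c_1,c_2$,

$$c_1p\le w\le c_2p\ \text{ at }y=\ell\quad\Longrightarrow\quad c_1\!\int\psi\nu\le-\langle\mathcal Dw,\Psi\rangle\le c_2\!\int\psi\nu.\tag{7}$$

Given a periodic source $F$ in $(\ell,y_\theta)$, define the outflow $\mathcal O[F](t)$ that it produces at threshold by $\int\psi\,\mathcal O[F]=\langle F,\Psi\rangle$. The operator $\mathcal O$ is positive and does not increase total mass. The source that matters is

$$F=\nu\,\Delta_{y_\theta-J}-J\,S_Jp_y .$$

Its first term represents neurons knocked down just as they were about to fire. The second comes from the decay of the IPSP. Both are nonnegative by Lemma 1.

**Lemma 2.** *Along an admissible sequence, with $\mathcal E=K'(J\|h\|+\operatorname{osc}\nu)$,*

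$$\mathcal O[F]\le\nu,\qquad\big|\dot\nu+h\nu-\mathcal O[hF]\big|\le\mathcal E\nu.\tag{8}$$

*Proof.* Put $w_x=p-S_xp$. Since $\mathcal DS_x=S_x\mathcal D+x\,\partial_yS_x$, on $y>\ell$ we have, for $0\le x\le J$,

$$\mathcal Dw_x=\nu\Delta_{y_\theta-x}-xS_xp_y-\nu\Delta_{y_\theta}.\tag{9}$$

In particular $\mathcal Dw_J=F-\nu\Delta_{y_\theta}$. As $w_J\ge0$ at $\ell$, (7) gives the first inequality.

Differentiating (2) in time gives $\mathcal D\dot p=-\dot rw_J-\dot\nu\Delta_{y_\theta}$ on $y>\ell$. The terms in $\dot r$ cancel in

$$\mathcal D(\dot p+hw_J)=hF-(\dot\nu+h\nu)\Delta_{y_\theta}.$$

By Lemma 1, $|\dot p+hw_J|\le\mathcal Ep$ at $\ell$. Now apply (7). ∎

Since $\min h\le0\le\max h$, the ratio $\mathcal O[hF]/\nu$ lies between $\min h$ and $\max h$. It follows that

$$|\dot\nu|\le(\operatorname{osc}r+\mathcal E)\nu,\qquad\min\nu\ge e^{-m}\max\nu-\mathcal E\bar\nu T.\tag{10}$$

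For the second inequality, integrate $\dot\nu+r\nu\ge-\mathcal E\nu$ forward from a maximum of $\nu$.

Now suppose that the sequence consists of oscillations of the network. Then $\|h\|\le\operatorname{osc}r\le C\operatorname{osc}\nu$, so

$$\mathcal E\bar\nu T\le K'(Jm+\bar\nu T)\operatorname{osc}\nu=o(\operatorname{osc}\nu).\tag{11}$$

By (10), $\nu/\bar\nu$ is bounded above and below by positive constants. Integrating the first inequality of (10) over a period gives $2\operatorname{osc}\nu\le(m+o(1))\operatorname{osc}\nu$. With $A=\operatorname{osc}\nu/\bar\nu$, we have obtained

$$m\ge2-o(1),\qquad\frac1{K'}\le\frac\nu{\bar\nu}\le K',\qquad T\|h\|+\frac{T\|\dot\nu\|}{\bar\nu}+T^2\|\dot r\|\le K'A.\tag{12}$$

To raise $2$ to $\pi$, we need to know that the averaging in (8) contracts a quadratic norm.

**Lemma 3.** *Every admissible sequence of oscillations has a subsequence along which there are linear operators $\mathcal Q$ such that*

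$$\int_0^T\psi_1(t/T)\,\big[\dot\nu+\nu\,(h-\mathcal Qh)\big]\,dt=o(\operatorname{osc}\nu)\tag{13}$$

*for each smooth $1$-periodic $\psi_1$. Either every $\mathcal Q$ has norm at most $1$ in $L^2(\nu\,dt)$, or every $\mathcal Q$ has norm at most $1$ in $L^2(dt)$.*

The proof is in Appendix B. The first alternative arises when the decay of the IPSP does not contribute to the oscillation. The second arises at very low rates, where $\mathcal Q$ is a convolution.

### 3.3 Oscillations of finite amplitude

Wirtinger's inequality is the classical route to lower bounds on periods (Lasota and Yorke 1971). At finite amplitude we need two nonlinear substitutes. Write $I(\rho)=\int\dot\rho^2/\rho$ for the Fisher information.

**Lemma 4.** *Let $\rho$ and $\tilde\rho$ be positive Lipschitz probability densities on $\mathbb R/\mathbb Z$. Then*

$$\Big|\int\tilde\rho\,\dot\rho\Big|\le\frac{I(\rho)+I(\tilde\rho)}{4\pi},\tag{14}$$

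$$\int(\rho-1)^2\le\frac1{4\pi^2}\int\Big(\frac{\dot\rho}\rho\Big)^2.\tag{15}$$

*Proof.* The integral in (14) is, up to sign, the area enclosed by the curve $(\rho,\tilde\rho)$, counted with winding numbers. Map the positive quadrant onto the upper half plane by

$$w=(\sqrt\rho+i\sqrt{\tilde\rho})^2 .$$

This is a diffeomorphism with Jacobian $\sqrt{\rho/\tilde\rho}+\sqrt{\tilde\rho/\rho}\ge2$. Also

$$|\dot w|^2=(\rho+\tilde\rho)\big(\dot\rho^2/\rho+\dot{\tilde\rho}^2/\tilde\rho\big).$$

By Cauchy-Schwarz, the image curve has length $L$ with $L^2\le2(I(\rho)+I(\tilde\rho))$.

The isoperimetric inequality of Banchoff and Pohl (1971) states that the winding number $n$ of a closed plane curve of length $L$ satisfies $\iint n^2\le L^2/4\pi$. Since $|n|\le n^2$, the left side of (14) is at most $L^2/8\pi$. This proves (14).

Inequality (15) is a known one-dimensional Sobolev inequality (see Exner et al 1999). For a short proof, use the variable $s=\int_0^t\rho$. The function $u=\sqrt\rho\,e^{i\pi t}$ changes sign when $s$ increases by $1$, so $\int|u_s|^2ds\ge\pi^2\int|u|^2ds$. In the variable $t$ this reads $\frac14\int(\dot\rho/\rho)^2+\pi^2\ge\pi^2\int\rho^2$. ∎

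*Proof of Theorem 1.* Suppose that an admissible sequence of oscillations has $m\le\pi-\epsilon$. Measure time in periods, and set

$$\rho=\nu/\bar\nu,\qquad\xi=(\rho-1)/A,\qquad\eta=\frac{Th}{A}=m\int\xi(\cdot-d)\,f(\mathrm dd),$$

where $f$ is the law of $\delta/T$ modulo $1$.

By (12) the functions $\xi$ are uniformly Lipschitz. Along a subsequence, $A$ and $m$ converge, $f$ converges weakly, and $\rho,\xi,\eta$ converge uniformly. We keep the same letters for the limits. Then $\rho=1+A\xi>0$, $\int\xi=0$ and $\operatorname{osc}\xi=1$.

By (13), $\mathcal Q\eta$ converges weakly in $L^2$ to $\eta+\dot\xi/\rho$. Norms are weakly lower semicontinuous. So this function is no larger than $\eta$ in $L^2(\rho\,dt)$ or in $L^2(dt)$, according to the alternative in Lemma 3. Expanding the square gives

$$\int\frac{\dot\xi^2}\rho\le-2\int\eta\,\dot\xi\qquad\text{or}\qquad\int\frac{\dot\xi^2}{\rho^2}\le-2\int\eta\,\frac{\dot\xi}\rho.\tag{16}$$

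In every case the right side is at most $m/\pi$ times the left side:

- If $A=0$, then $\rho=1$. Use $\|\eta\|_2\le m\|\xi\|_2\le\frac m{2\pi}\|\dot\xi\|_2$.
- If $A>0$ and the first inequality holds, apply (14) with $\tilde\rho=\rho(\cdot-d)$ and average over $d$.
- If $A>0$ and the second holds, (15) gives $\|\eta\|_2\le m\|\xi\|_2\le\frac m{2\pi}\|\dot\xi/\rho\|_2$.

The left sides of (16) are positive because $\operatorname{osc}\xi=1$. Hence $m\ge\pi$, a contradiction. ∎

### 3.4 Networks which approach the bound

The heuristic estimate is an equality when each IPSP silences its target for half a period. An IPSP much smaller than the noise can do this if the threshold is high. Indeed, lowering the potential by $x$ multiplies the escape rate by roughly $e^{-2y_\theta x}$. The neuron then stays silent until $y_\theta Je^{-a}$ is of order one, which takes a time $\log(y_\theta J)$.

We therefore take $J=e^{-T/2}$ and $y_\theta$ of order $e^T$, with $T$ large. Appendix C turns this choice into exact periodic solutions and proves Theorem 2.

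## 4 Extensions

### 4.1 Effect of inhomogeneous connectivity

Suppose that there is a fixed finite number of classes of neurons, each with its own IPSP amplitude and external input. Class $i$ receives spikes at the rate

$$r_i(t)=\sum_jC_{ij}\int\nu_j(t-\delta)\Pr{}_{ij}(d\delta).$$

**Proposition 3.** *Consider a sequence of $T$-periodic states of such networks in which not all rates are constant. Suppose that each class satisfies (5) and has $y_\theta\le K$. Then $\liminf\max_i\bar r_iT\ge\pi$.*

*Proof.* Put $m_i=\bar r_iT$, $\rho_i=\nu_i/\bar\nu_i$, $A=\max_i\operatorname{osc}\rho_i$ and $\xi_i=(\rho_i-1)/A$. Then $T\operatorname{osc}r_i\le m_iA$ and $\mathcal E_iT=o(A)$. Applied to a class attaining $A$, (10) shows that $A$ is bounded. Applied to all classes, it then bounds the $\rho_i$ above and below, and bounds the derivatives of the $\xi_i$ when time is measured in periods.

Case (a) of Appendix B applies to each class, with error $o(A\bar\nu_i)$. In the limit, the first inequality of (16) therefore holds for each $i$. Here $\eta_i$ is $m_i$ times a mixture of translates of the $\xi_j$.

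Let $I_i=\int\dot\xi_i^2/\rho_i$. By (14), or by Wirtinger's inequality if $A=0$,

$$I_i\le\frac{m_i}{2\pi}\big(I_i+\max_jI_j\big).$$

Choose $i$ with $I_i$ maximal. ∎

### 4.2 Effect of discrete IPSPs on the instability line

Let $H$ be the recurrent share of the input variance. For $\delta/\tau\to0$, BH obtain the instability line $G=\sqrt{\omega\tau}\sin\omega\delta$, $H=\sin\omega\delta+\cos\omega\delta$. Their parameter $G$ satisfies $G^2=HC\nu_0\tau$, where $\nu_0$ is the stationary rate. On that line, therefore,

$$m=2\pi\sin^2(\omega\delta)/H .$$

For fixed $H>0$ only finitely many spikes arrive per cycle, however small $J$ is. The diffusion approximation should then be replaced by the following result, proved in Appendix D.

**Proposition 4.** *Consider stationary states satisfying (3), (4) and $y_\theta\le K$. Put $r_0=C\nu_0$, and let $J\to0$ with $r_0J^2\to H/(1-H)$, where $0<H<1$. For $\operatorname{Re}z\ge0$, $z\ne0$, the number $\lambda=r_0z$ is an eigenvalue of the linearized network if and only if*

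$$z+(1-B(z))\int e^{-zr_0\delta}\Pr(d\delta)=0,\tag{17}$$

*with $B$ given by (D1). Locally uniformly in $z$, $B(z)\to e^{-\Phi(z)}$, where $\Phi$ is the root with positive real part of*

$$\frac{1-H}{2H}\Phi^2+\Phi-1+e^{-\Phi}=z.\tag{18}$$

Expanding $e^{-\Phi}$ to second order in (17) and (18) gives back the equation of BH. But $\Phi$ is of order one, so this expansion is not exact. For illustration, here are numerical values for a purely imaginary root of the limiting equation, with a single synaptic time. The Fokker-Planck values are in parentheses.

| | $C\nu_0\delta$ | $T/\delta$ | $m$ |
|---|---|---|---|
| $H=1/2$ | 3.40 (3.31) | 2.96 (3.15) | 10.1 (10.4) |
| $H\to1$ | 1.95 (1.57) | 3.20 (4) | 6.22 (6.28) |

## 5 Conclusion

Synaptic times select the period of a sparsely synchronized oscillation, but the supply of spikes limits how short it can be. Under (3) and (4), for small IPSPs and large $C$, the population frequency can exceed the mean firing rate by a factor of asymptotically at most $C/\pi$. No distribution of synaptic times and no waveform does better. Taken at face value, the limiting bound says that a 200 Hz rhythm with $C=60$ requires a mean rate of about 10 Hz or more.

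Some questions remain. The networks of Theorem 2 are fast compared with their firing rate but slow compared with $\tau$. We have not found the best constant under the further restriction $T\ll\tau$, where the table suggests a value between $\pi$ and $2\pi$. Our proof also does not cover regularly firing neurons, vanishing external noise, or recurrent excitation. The last case may be quite different, since an excitatory spike can raise the firing probability by more than an inhibitory one can lower it.

## Appendix A. Proof of Lemma 1

### A.1 The free kernel

Let $g_{t,s}$ be the density at time $t$ of a neuron without threshold, started from $y=0$ at time $t-s$. It is the density of $X-Z$. Here $X$ is a centered Gaussian of variance $(1-e^{-2s})/2$, independent of

$$Z=J\int_{t-s}^te^{u-t}\,(d\Pi_u-\bar r\,du).$$

Duhamel's formula for (2) gives

$$p(y,t)=g_{t,\infty}(y)+\int_0^\infty\nu(t-s)\Gamma_{t,s}(y)\,ds,\qquad\Gamma_{t,s}(y)=g_{t,s}(y-y_re^{-s})-g_{t,s}(y-y_\theta e^{-s}).\tag{A1}$$

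The characteristic function of $g_{t,s}$ is

$$\exp\Big(-\frac{q^2}4(1-e^{-2s})+\int_0^s\big[r(t-a)(e^{-iqJe^{-a}}-1)+iqJ\bar re^{-a}\big]da\Big).\tag{A2}$$

Consequently

$$\partial_tg=\int_0^s\dot r(t-a)(S_{Je^{-a}}-1)g\,da,\qquad\partial_sg=\tfrac12e^{-2s}g''+r(t-s)(S_{Je^{-s}}-1)g-J\bar re^{-s}g'.\tag{A3}$$

Since $g\le K's^{-1/2}$ for $s\le1$, formulas (A1) and (A3) show that $p$ and $\dot p$ are continuous.

We next bound the tails of $Z$. We have $|\mathbb EZ|\le Jm$. For $|\lambda|J\le1$,

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le K\lambda^2\min(s,1).$$

Taking $\lambda=\pm2$ gives $\mathbb P(|Z|>x)\le K'e^{-2x}$.

We also have $\mathbb P(|Z|>\ell/8)\le K's^4$ for $s\le1$. For $s\ge J^2$, take $\lambda=\pm s^{-1/2}$. For $s<J^2$, we have $Z\ge-KJ$, so the event requires at least $n=\lceil\ell/8J\rceil$ IPSPs. Its probability is at most $(Ks/J^2)^n/n!\le s^4J^{-8}K^n/n!\le K's^4$.

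The geometric mean of the two bounds gives $\mathbb P(|Z|>x)\le K'\min(s,1)^2e^{-x}$ for $x\ge\ell/8$. Split the convolution defining $g(x)$ according to whether $|Z|\le|x|/2$. With $s_0=\log(8/7)$, this yields

$$|g_{t,s}^{(j)}(x)|\le K'e^{-|x|/2}\quad(j\le2),\qquad\text{if }|x|\ge\ell/4\text{ or }s\ge s_0.\tag{A4}$$

For $y\in[\ell,3\ell/2]$ and $s\le s_0$, both arguments in $\Gamma_{t,s}(y)$ have modulus at least $\ell/4$. For $s\ge s_0$ we may use the mean value theorem. So on this interval

$$|\Gamma_{t,s}|+|\Gamma_{t,s}'|\le K'\Omega(s),\qquad\Omega(s)=\min\big(1,(1+y_\theta)e^{-s}\big).\tag{A5}$$

The conditions on $\nu$ in (5) have not been used so far.

### A.2 Upper bounds

Let $R(t)=\int_0^th$, so that $|R|\le m$. Second moments are finite by (A1). For $\chi=(y+JR)^2$,

$$\mathcal L\chi=-2y(y+JR)+1+rJ^2\le K'.$$

Testing (2) against $\chi$ shows that the time average of $\nu\,[\chi(y_\theta)-\chi(y_r)]$ is at most $K'$. Together with $\nu\le K$, this gives $\bar\nu\le K'(1+y_\theta)^{-2}$. Since $\Omega$ is nonincreasing and at most $1$,

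$$\int_0^\infty\nu(t-s)\Omega(s)\,ds\le\bar\nu\,(1+\log(1+y_\theta))+\bar\nu T.\tag{A6}$$

The right side is bounded, and it tends to zero if $y_\theta\to\infty$. With (A1) and (A5), this proves the bound on $p_y$.

For part 2, differentiate (A1) in $t$. Integration by parts in the first formula of (A3) gives

$$|\partial_t\Gamma(\ell)|\le2J\|h\|\sup_{[\ell,\ell+J]}|\Gamma'|,$$

and likewise for $g_{t,\infty}$. By (A6), these terms contribute at most $K'J\|h\|$.

The remaining term is $\int\dot\nu(t-s)\Gamma_{t,s}(\ell)\,ds$. For $x=y_r$ or $y_\theta$, Taylor's formula in (A3) gives

$$\big|\partial_s[g_{t,s}(\ell-xe^{-s})]\big|\le K'(1+J\|h\|)e^{-s}+|x|e^{-s}\,|g'_{t,s}(\ell-xe^{-s})|.$$

By (A4), the integral of the last term over $s$ is at most $K'$. After an integration by parts, the remaining term is therefore at most $K'(1+J\|h\|)\operatorname{osc}\nu$. Since $\operatorname{osc}\nu\le K$, part 2 follows.

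### A.3 Lower bounds and monotonicity

Take any subsequence and any times $t$ along it. We may assume that $1+\bar rJ^2\to\beta$, that $\bar\nu\to\nu_*$, that $y_r$ converges, and that $y_\theta\to Y\le\infty$.

For fixed $q$, the exponent in (A2) tends to $-\beta q^2(1-e^{-2s})/4$. Its real part is at most $-q^2(1-e^{-2s})/4$. So for each $s\in(0,\infty]$, $g_{t,s}$ converges uniformly, with its derivatives, to a Gaussian.

If $Y=\infty$, (A6) shows that $p$ and $p_y$ converge at $\ell$ to $P$ and $P'$, where $P=e^{-y^2/\beta}/\sqrt{\pi\beta}$.

If $Y<\infty$, note that $\nu(t-\cdot)\to\nu_*$ weak-$*$ in $L^\infty$, because $\nu\le K$ and $\bar\nu T\to0$. By dominated convergence in (A1), $p$ converges pointwise to a function $P$, and $p_y(\ell,t)\to P'(\ell)$. The function $P$ is given by (A1) with Gaussian kernels and constant rate $\nu_*$. It has mass one, vanishes above $Y$, and satisfies

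$$-\tfrac\beta2P'-yP=\nu_*\mathbf 1_{(y_r,Y)} .$$

This forces $\nu_*>0$, and $P$ is the stationary density of BH.

In both cases $P(\ell)>0$ and $P'(\ell)<0$. The subsequence and the times were arbitrary. We have thus proved the lower bounds on $p(\ell,t)$ and $\bar\nu$, and also that $p_y(\ell,t)<0$ for all $t$.

Finally, $v=-p_y$ satisfies $\mathcal Dv=v$ in $(\ell,y_\theta)$ and is nonnegative at both ends. Let $v_-$ be its negative part in this interval, extended by zero. By Kato's inequality, $\mathcal Dv_--v_-$ is a nonpositive measure, supported in $[\ell-J,y_\theta]$.

On that set the function $\chi_1=y+JR-\ell/2$ is positive, and $\mathcal L\chi_1=-y$. Testing against $\chi_1$ over a period gives

$$\iint v_-\,(\ell/2-JR)\le0.$$

Since $JR\to0$, we conclude that $v_-=0$. This is part 3. ∎

## Appendix B. Proof of Lemma 3

Put $\psi(t)=\psi_1(t/T)$. Constants may now depend on $\psi_1$. We need three preliminary facts.

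**A contraction.** Let $\mathcal Q_1u=\mathcal O[u\nu\Delta_{y_\theta-J}]/\nu$. This operator is positive, and $\mathcal Q_11\le1$ by Lemma 2. Hence $(\mathcal Q_1u)^2\le\mathcal Q_1(u^2)$. Since $\mathcal O$ does not increase mass, $\mathcal Q_1$ has norm at most $1$ in $L^2(\nu\,dt)$.

**A second form of the rate equation.** Let

$$w=\dot p+\int_{-\infty}^t\dot r(s)\,w_{Je^{s-t}}\,ds .$$

When $x=Je^{s-t}$, the time dependence of $x$ cancels the term $-xS_xp_y$ in (9). So on $y>\ell$,

$$\mathcal Dw=-\dot\nu\Delta_{y_\theta}+\nu\int_0^\infty\dot r(t-a)\,(\Delta_{y_\theta-Je^{-a}}-\Delta_{y_\theta})\,da .$$

Integration by parts in $s$ and Lemma 1 give $|w|\le K'\mathcal Ep$ at $\ell$. Write $\psi$ as a difference of nonnegative functions and apply (7):

$$\int_0^T\psi\dot\nu=\int_0^T\nu(t)\int_0^\infty\dot r(t-a)\big[\Psi(y_\theta-Je^{-a},t)-\psi(t)\big]\,da\,dt+O(\mathcal E\bar\nu T).\tag{B1}$$

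**A comparison function.** Put $\mu=J\bar r$ and

$$\phi(y)=\int_\ell^ye^{(u-\mu)^2}du\Big/\int_\ell^{y_\theta}e^{(u-\mu)^2}du,$$

with $\phi=0$ below $\ell$. In $(\ell,y_\theta)$ we have $\mathcal L\phi=r(S_{-J}-1)\phi\le0$. Hence $|\Psi|\le\|\psi\|\phi$.

Suppose that $y_\theta$ is large and $\mu\le y_\theta/4$. The denominator of $\phi$ is then at least $e^{(y_\theta-\mu)^2-2}/y_\theta$. Using $\int_0^xe^{u^2}du\le e^{x^2}/x$ for the numerator, we get

$$1-K'y_\theta x\le\phi(y_\theta-x)\le K'e^{-y_\theta x},\qquad0\le x\le1.\tag{B2}$$

Along a subsequence, one of the following three cases holds.

**(a) $y_\theta$ is bounded.** Then $\bar\nu\ge1/K'$. The second term of $F$ has mass at most $JT\sup_tp(\ell,t)\le K'JT$ per period. By (12), its contribution to $\int\psi\,\mathcal O[hF]$ is $O(JT\|h\|)=O(JA)=o(\operatorname{osc}\nu)$. So (8) and (11) give (13) with $\mathcal Q=\mathcal Q_1$.

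**(b) $T\to0$.** Integrate the inner integral of (B1) by parts in $a$. The boundary term is $h(t)[\Psi(y_\theta-J,t)-\psi(t)]$, which contributes $\int\psi\nu\,(\mathcal Q_1h-h)$.

Primitives of $h$ are bounded by $T\|h\|$. After a second integration by parts, the rest of the inner integral is therefore at most $T\|h\|M(t)$, where

$$M(t)=\int_0^J\big(|\Psi_y|+x|\Psi_{yy}|\big)(y_\theta-x,t)\,dx .$$

We show that $\bar M\le K'$. The remainder in (B1) is then $O(T^2\|h\|\bar\nu)=O(T\operatorname{osc}\nu)$, and (13) holds with $\mathcal Q=\mathcal Q_1$.

Let $\kappa=\max(y_\theta,T^{-1/2})$. By (5) and (12), $J\le\sqrt{KT}$, $\mu\le K/\sqrt T$ and $r\le K'/T$. We claim that

$$|\Psi(y_\theta-x,t)|\le K'e^{-\kappa\min(x,J)},\qquad x\ge0.$$

If $y_\theta\le4K/\sqrt T$, this holds because $\kappa J$ is bounded. Otherwise $\kappa=y_\theta\ge4\mu$, and it follows from (B2).

Rescale $x$ by $\kappa$ and $t$ by $\kappa^2$. The equation $\mathcal L\Psi=0$ then has bounded drift and bounded jump rate, and its boundary datum has a bounded derivative. Treat the jump term as a source.

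For an integer $0\le n\le\kappa J$, the solution and the source are $O(e^{-n})$ within unit distance of the strip $n\le\kappa x\le n+1$. Apply the interior and boundary $W^{2,1}_2$ estimates (Lieberman 1996, chapter VII) on unit cylinders. They show that this strip contributes at most $K'(n+1)e^{-n}$ to $\bar M$. The sum over $n$ is bounded.

**(c) $T\ge1/K'$ and $y_\theta\to\infty$.** Now $r$ and $\dot\psi$ are bounded and $\mu\to0$. Hence $|\mathcal L(\psi\phi)|\le K'\phi$.

On $(\ell,y_\theta)$ we have $\phi/\phi'\le1/(y-\mu)\le2/y$. Also $\phi(y_\theta/2)\to0$ by (B2). Therefore

$$\gamma:=\sup\phi^{1/2}(\phi/\phi')^2\to0.$$

The function $b=\sqrt\phi-\phi$ vanishes at $y_\theta$ and below $\ell$. It satisfies

$$\mathcal Lb\le-\tfrac18\phi^{-3/2}\phi'^2+r\phi\le-\Big(\frac1{8\gamma}-r\Big)\phi .$$

The maximum principle gives $|\Psi-\psi\phi|\le K'\gamma b$.

By (B2), $b(y_\theta-x)\le K'y_\theta x\,e^{-y_\theta x/2}$ for $0\le x\le1$. So $\int_0^\infty b(y_\theta-Je^{-a})\,da\le K'$. With $k(a)=1-\phi(y_\theta-Je^{-a})$, equation (B1) becomes

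$$\int_0^T\psi\dot\nu=-\int_0^T\psi\nu\int_0^\infty\dot r(t-a)k(a)\,da\,dt+O\big((\gamma\|\dot r\|+\mathcal E)\,\bar\nu T\big).\tag{B3}$$

This derivation also applies to admissible sequences with prescribed bounded inputs. For oscillations of the network, the error is $o(\operatorname{osc}\nu)$ by (11) and (12).

The function $k$ decreases from $k(0)\le1$ to $0$. Thus the inner integral equals $h-\mathcal Qh$, where $\mathcal Q$ is convolution with the probability measure $(1-k(0))\Delta_0+|k'(a)|\,da$. This operator has norm at most $1$ in $L^2(dt)$. ∎

## Appendix C. Proof of Theorem 2

Let $\|\cdot\|_*$ denote the sum of the moduli of the Fourier coefficients of a $1$-periodic function. Uniformly bounded, uniformly Lipschitz families are relatively compact in this norm.

Fix a small $\alpha>0$, and then let $T$ be large. Put $J=e^{-T/2}$, $y_r=0$ and $C=\lceil\exp(3e^{2T})\rceil$. Let $\mathcal K$ be the compact convex set of triples $(\zeta,z,y_\theta)$ such that:

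- $\zeta$ is a real $1$-periodic function with only harmonics $|n|\ge2$, and $\|\zeta\|_*\le\alpha$, $\|\dot\zeta\|\le1$;
- $z=me^{-2\pi id}$ satisfies $|z+i\pi|\le\sqrt\alpha$, with $m>0$ and $d$ near $1/4$;
- $e^T\le y_\theta\le3e^T$.

To such a triple we associate the input

$$r(t)=\frac mT\,\rho_{in}(t/T-d),\qquad\rho_{in}(t)=1+2\alpha\cos2\pi t+\zeta(t).$$

The driven neuron has a unique periodic law. This follows from Harris's theorem for the potential sampled once per period: $y^2$ is a Lyapunov function, and the Brownian noise gives a minorization on bounded sets. By uniqueness and tightness, the law and its firing rate depend weakly continuously on the triple. Put $\rho_{out}(t)=\nu(Tt)/\bar\nu$.

**The size of the rate.** With $\mu=J\bar r$, let

$$b_0(y)=e^{-(y-\mu)^2}\int_y^{y_\theta}e^{(u-\mu)^2}du$$

below threshold, and $b_0=0$ above. A barrier of this form is also used by Bhattacharya (2026). It decreases on $[\ell,y_\theta]$, so $\mathcal Db_0\ge-\frac12\Delta_{y_\theta}$ there. Applying (6) to $b_0$ and to $p$ gives

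$$\|\nu\|\le\sup_tp(\ell,t)/(2b_0(\ell)).$$

By (A1) and (A5), $p(\ell,t)\le K'(1+\|\nu\|\log y_\theta)$. Since $b_0(\ell)\ge e^{y_\theta^2/2}$, we get $\|\nu\|\le K'e^{-y_\theta^2/2}$. So every sequence of triples with $T\to\infty$ is admissible.

For a lower bound, Lemma 1 shows that $y\ge\ell$ with probability at least $1/K'$. From there, the probability of receiving no IPSP and crossing the threshold within unit time is at least $e^{-2y_\theta^2}/K'$, by the Gaussian tail. Hence $\bar\nu\ge e^{-2y_\theta^2}/K'$. With our choice of $C$,

$$C\bar\nu T>m\ \text{ if }y_\theta=e^T,\qquad C\bar\nu T<m\ \text{ if }y_\theta=3e^T.\tag{C1}$$

**The shape of the rate.** We have $T\operatorname{osc}r\le6\alpha m$, so $\mathcal E\bar\nu T=o(\|\nu\|)$. By (10), $\rho_{out}\le e^m+o(1)$. It follows that $\mathcal ET\to0$ and

$$\|\dot\rho_{out}\|\le6me^m\alpha+o(1).\tag{C2}$$

In particular $\rho_{out}$ depends continuously on the triple in the norm $\|\cdot\|_*$.

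By (B2), the function $a\mapsto k(Ta)$ converges to $\mathbf 1_{[0,1/2]}$ in $L^1(0,\infty)$. Passing to the limit in (B3), we find that, uniformly on $\mathcal K$,

$$\|\rho_{out}-\rho_\infty\|_*\to0,\qquad\rho_\infty(t)\propto\exp\Big(-m\int_0^{1/2}\rho_{in}(t-d-a)\,da\Big),\quad\int\rho_\infty=1.$$

The Fourier coefficients of $\mathbf 1_{[0,1/2]}$ are $1/(i\pi)$ for $n=1$, and at most $1/(3\pi)$ in modulus for $|n|\ge2$. Let $c_1$ be the first Fourier coefficient of $\rho_{out}$, and let $\tilde\zeta$ be the sum of its harmonics $|n|\ge2$. The norm $\|\cdot\|_*$ is submultiplicative, so we may expand the exponential. For $T$ large, depending on $\alpha$,

$$c_1=\frac{iz\alpha}\pi+O(\alpha^2),\qquad\|\tilde\zeta\|_*\le\frac{m\alpha}{3\pi}+O(\alpha^2).\tag{C3}$$

**Closing the loop.** Put $\tilde z=z\alpha/c_1=-i\pi+O(\alpha)$. Let $\tilde y_\theta$ be the point of $[e^T,3e^T]$ nearest to $y_\theta+\log(C\bar\nu T/m)$. By (C2) and (C3), for small $\alpha$ the map $(\zeta,z,y_\theta)\mapsto(\tilde\zeta,\tilde z,\tilde y_\theta)$ sends $\mathcal K$ continuously into itself. By Schauder's theorem it has a fixed point.

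At the fixed point $c_1=\alpha$ and $\tilde\zeta=\zeta$, so $\rho_{out}=\rho_{in}$. By (C1), $C\bar\nu T=m$. Therefore $r(t)=C\nu(t-\delta)$ with $\delta=dT$.

We have obtained an oscillation of the network with $|m-\pi|\le\sqrt\alpha$. It satisfies (3) and (4) with $K=1$. Letting $\alpha\to0$ and $T\to\infty$ completes the proof. ∎

## Appendix D. Proof of Proposition 4

Let $p_0$ be the stationary density and $w_J=p_0-S_Jp_0$. Let $U(y)$ be the Laplace transform at $\lambda$ of the passage time from $y$ to $y_\theta$, for the constant input rate $r_0$. Let $\mathcal D_0$ be the spatial part of $\mathcal D$ for this input.

An eigenmode $(p_1,\nu_1)$ vanishes above threshold and satisfies

$$(\lambda+\mathcal D_0)p_1=-r_1w_J+\nu_1(\Delta_{y_r}-\Delta_{y_\theta}),\qquad r_1=C\nu_1\int e^{-\lambda\delta}\Pr(d\delta).$$

For $\operatorname{Re}\lambda\ge0$, the problem with absorption at threshold has a unique solution for a given source. Its outflow is the integral of the source against $U$. So $\lambda$ is an eigenvalue exactly when

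$$\nu_1(1-U(y_r))=-r_1\int w_JU\quad\text{with }\nu_1\ne0.$$

On the whole line, (9) reads

$$\mathcal D_0w_J=\nu_0\,(\Delta_{y_r}-\Delta_{y_\theta}-\Delta_{y_r-J}+\Delta_{y_\theta-J})-JS_Jp_0'.$$

Testing against $U$ gives $\lambda\int w_JU=\nu_0(1-U(y_r))(1-B)$, where

$$B=\frac{U(y_\theta-J)-U(y_r-J)-(J/\nu_0)\int U\,S_Jp_0'}{1-U(y_r)}.\tag{D1}$$

The denominator is nonzero for $\lambda\ne0$, since the passage time has a density. This proves (17).

By Lemma 1, applied with $T=1/r_0$, we have $\nu_0\ge1/K'$. By (A1), $\|p_0'\|_{L^1}\le K'$. So the integral term in (D1) is $O(J)$.

Measure time in units of $1/r_0$. With a common Brownian motion and Poisson process, $(y-y_\theta)/J$ converges locally uniformly to the Lévy process

$$t+\sqrt{(1-H)/H}\;W_t-\Pi_t,$$

up to its starting point, where $\Pi$ has unit rate. This process has mean zero and no upward jumps. It reaches every higher level and crosses it immediately, so the passage times converge.

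Its passage time over a distance $x$ has Laplace transform $e^{-x\Phi(z)}$, with $\Phi$ given by (18) (Bertoin 1996, chapter VII). Hence $U(y_\theta-nJ)\to e^{-n\Phi(z)}$ for each fixed $n$, locally uniformly in $z$.

We have $\operatorname{Re}\Phi>0$, because the left side of (18) has negative real part when $\Phi\ne0$ is purely imaginary. By the strong Markov property,

$$|U(y_r-J)|\le|U(y_r)|\le|U(y_\theta-nJ)| .$$

Letting $n\to\infty$ shows that both reset terms tend to zero. Thus $B\to e^{-\Phi}$. ∎
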